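# The spectra of stable RKHSs in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable reproducing kernel Hilbert spaces (RKHSs) are the standard hypothesis spaces of regularized linear system identification. In discrete time, Bisiacco and Pillonetto proved that every stable kernel has finite trace, and deduced Mercer expansions and instability tests from this fact. We determine exactly how far these results extend to continuous time. There a stable kernel can have infinite trace, or no nonzero eigenvalue at all. For every class in a scale running from Sobolev to band-limited impulse responses, we give the necessary and sufficient condition for a sequence to be the spectrum of a stable kernel. The finite-trace theorem survives in only two cases: integrable derivatives and bounded exponential type. It fails even inside the Gaussian RKHS, where the exact condition is $\sum_i\lambda_i/\sqrt{\log(e+1/\lambda_i)}<\infty$. We also obtain the optimal replacement for the trace test and the sharp integrability exponents of stable kernels.

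## 1 Introduction

A positive semidefinite kernel determines a Hilbert space of functions, its RKHS [1]. In linear system identification this space holds the candidate impulse responses, and the kernel is designed to make them smooth and BIBO stable [16,17]. A kernel is called stable when every function in its RKHS is absolutely summable or, in continuous time, absolutely integrable.

The structure of discrete-time stable kernels was described by Bisiacco and Pillonetto [3]. Denote by $\mathcal S_1,\mathcal S_s,\mathcal S_{ft},\mathcal S_2$ the classes of absolutely summable, stable, finite-trace and square summable kernels. They proved the strict inclusions
$$\mathcal S_1\subset\mathcal S_s\subset\mathcal S_{ft}\subset\mathcal S_2. \tag{1}$$
The middle one is the basis of their theory. It gives each stable kernel a Mercer expansion with summable eigenvalues, and it rules out diagonals proportional to $t^{-\delta}$ with $\delta\le1$.

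Physical impulse responses are functions of continuous time, and parts of the theory have since been carried to that setting. The strictness of the first inclusion [4] was extended in [5], and the reduction of the stability test to $\pm1$ inputs in [6]. Expansions and Sobolev descriptions of particular stable kernels appear in [9,10]. The whole chain (1) is reported in [12, eq. (15)], with definitions that cover both time domains.

The middle inclusion, however, does not follow from the available spectral results. Mercer theorems on unbounded domains assume an integrable diagonal [7] or a square integrable kernel [20]. The classical eigenvalue estimates for Sobolev embeddings [2,15] concern compact embeddings, whereas stability and smoothness do not prevent a pulse from drifting to infinity. We will see that the inclusion is false in continuous time, and we will find exactly what replaces it.

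First, we show that an absolutely integrable kernel can have infinite trace, and can even lack a Mercer expansion. Bounded stable kernels do have one, and their spectra are precisely the square summable sequences.

Second, and this is the main result, we characterize the spectra of stable kernels under prescribed bounds on finitely or infinitely many derivatives. Each class has an explicit bandwidth function $\Omega$, and a sequence occurs if and only if $\sum_i\lambda_i/\Omega(\lambda_i)<\infty$. To our knowledge, this was not known for any of these classes.

Third, we find the best instability test based on the decay of the diagonal, and the exact exponents $p$ for which stability forces $\iint|K|^p<\infty$.

Several classical ideas enter the proofs. We use the change of density of Grothendieck and Maurey [11,14], and local polynomial approximation in the manner of Birman and Solomyak [2]. We split the spectrum at a variable level, as in Rumin's approach to Lieb–Thirring inequalities [19]. The last result builds on Littlewood's $4/3$ inequality and its extremal matrices [13].

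Section 2 sets up the notation. Section 3 examines the inclusions (1). Section 4 characterizes the spectra, and Section 5 gives the instability tests. Conclusions follow, and the proofs are collected in the Appendix.

## 2 Overview on stable RKHSs in continuous time

A *kernel* is a real, continuous, positive semidefinite function $K$ on $\mathbb R_+\times\mathbb R_+$, where $\mathbb R_+=[0,\infty)$. Its RKHS $\mathcal H$ is separable and consists of continuous functions, and
$$K(t,t)=\|K(\cdot,t)\|_{\mathcal H}^2=\max\{f(t)^2:\|f\|_{\mathcal H}\le1\}.$$
The Lebesgue spaces $\mathcal L_p$, with norms $\|\cdot\|_p$, and the Sobolev spaces $W^{m,q}$ are taken over $\mathbb R_+$ unless stated otherwise. Derivatives are weak derivatives. By the closed graph theorem, an inclusion of $\mathcal H$ in one of these spaces, or in another RKHS, is automatically bounded.

The kernel is *stable* if $\mathcal H\subset\mathcal L_1$. This holds if and only if the kernel operator $u\mapsto\int K(\cdot,s)u(s)\,ds$ is bounded from $\mathcal L_\infty$ to $\mathcal L_1$ [8]. The norm of that operator is
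$$\|K\|_{\infty,1}=\sup\{\|f\|_1^2:\|f\|_{\mathcal H}\le1\}.$$
In particular, absolutely integrable kernels are stable. From now on, the classes in (1) are defined with integrals in place of sums.

Suppose that $\mathcal H\subset\mathcal L_2$, with inclusion map $J$. The kernel operator on $\mathcal L_2$ is then $JJ^*$. If it is compact, the spectral theorem for the injective operator $J^*J$ gives an orthonormal basis $\{\sqrt{\lambda_i}\rho_i\}$ of $\mathcal H$ such that $\{\rho_i\}$ is orthonormal in $\mathcal L_2$. Hence
$$K(s,t)=\sum_i\lambda_i\rho_i(s)\rho_i(t),\qquad \int_0^\infty K(t,t)\,dt=\sum_i\lambda_i. \tag{2}$$
We call $\lambda_1\ge\lambda_2\ge\dots>0$ the *spectrum* of $K$. Candidate spectra are always assumed positive and nonincreasing.

## 3 Inclusion properties of continuous-time kernel classes

Two examples show what can go wrong.

**Proposition 1 (Counterexamples).**

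(i) Let $\varphi(t)=(t+e)\log(t+e)$. The kernel
$$K(s,t)=\frac{e^{-(\varphi(s)-\varphi(t))^2}}{\sqrt{\varphi(s)\varphi(t)}} \tag{3}$$
is absolutely integrable and has infinite trace. For every $T>0$, the sampled kernel $K(iT,jT)$ is unstable in discrete time.

(ii) There is a nonzero, absolutely integrable $C^\infty$ kernel whose operator is bounded on $\mathcal L_2$ and has no nonzero eigenvalue. ∎

Thus neither $\mathcal S_{ft}$ nor $\mathcal S_2$ contains $\mathcal S_s$. Boundedness restores the second of these inclusions. The inequality below, including its constant, is a form of Grothendieck's little theorem [11,18].

**Theorem 2 (Bounded stable kernels).** Every bounded stable kernel satisfies
$$\iint K(s,t)^2\,ds\,dt\le\frac\pi2\,\|K\|_{\infty,1}\,\sup_tK(t,t), \tag{4}$$
and therefore admits the expansion (2). The constant $\pi/2$ is optimal. A sequence is the spectrum of a bounded stable kernel if and only if $\sum_i\lambda_i^2<\infty$. ∎

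In discrete time the trace test makes the square summability test redundant. For bounded continuous-time kernels, only the latter remains valid.

## 4 The necessary and sufficient condition on Mercer eigenvalues

Kernels used in identification also encode smoothness, and one may hope that enough of it brings the finite trace back. We now measure its effect exactly.

### 4.1 Smoothness classes

Fix $q\in[1,\infty]$ and put $\kappa=\max\{0,\frac12-\frac1q\}$. Fix also a sequence
$$1\le\omega_1\le\omega_2\le\dots\le\infty,\qquad\omega_1<\infty .$$
We write $K\in\mathcal R_q(\omega)$ if there is a constant $A$ such that
$$\|f^{(m)}\|_q\le A\,\omega_m^{m+\kappa}\,\|f\|_{\mathcal H} \tag{5}$$
for all $f\in\mathcal H$ and all $m\ge1$ with $\omega_m<\infty$. The elementary inequality
$$|f(t)|\le\int_t^{t+1}\big(|f|+|f'|\big) \tag{6}$$
shows that stable kernels in $\mathcal R_q(\omega)$ are bounded. By Theorem 2 they have a spectrum.

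The main examples are the following.

- If $\omega_1=\dots=\omega_m=1$ and $\omega_{m+1}=\infty$, a stable kernel belongs to the class exactly when $\mathcal H\subset W^{m,q}$. The TC and DC kernels satisfy this with $m=1$, $q=2$ [10].
- The choice $\omega_m=m^\sigma$ gives Gevrey functions for $\sigma>1$, analytic functions for $\sigma=1$ and entire functions for $0<\sigma<1$.
- If $\omega$ is bounded, the functions extend to entire functions of exponential type at most $\sup_m\omega_m$. This is the half-line version of being band-limited.

Define
$$\theta_m=\begin{cases}\dfrac{1-1/q}{m},&1\le q\le2,\\[2ex]\dfrac1{2m+1-2/q},&2\le q\le\infty,\end{cases}
\qquad\quad\Omega(\lambda)=\inf_{m\ge1}\ \omega_m\lambda^{-\theta_m}. \tag{7}$$
Since $0\le\theta_m\le1/(2m)$, we have
$$\Omega(\lambda)\le\Omega(c\lambda)\le c^{-1/2}\Omega(\lambda)\quad(0<c\le1),\qquad 1\le\Omega(\lambda)\le\omega_1\lambda^{-1/2}\quad(0<\lambda\le1). \tag{8}$$

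### 4.2 Characterization of the spectra

**Theorem 3 (Spectra of smooth stable kernels).** A sequence $\{\lambda_i\}$ is the spectrum of a stable kernel in $\mathcal R_q(\omega)$ if and only if
$$\sum_i\frac{\lambda_i}{\Omega(\lambda_i)}<\infty. \tag{9}$$
When (9) holds, the kernel can be chosen with $\sum_i\lambda_i\|\rho_i\|_1^2<\infty$, and hence absolutely integrable. ∎

The condition has a simple interpretation. Smoothness allows a mode with eigenvalue $\lambda$ to be compressed into a time interval of length $1/\Omega(\lambda)$. Such a mode has $\lambda\|\rho\|_1^2$ of order $\lambda/\Omega(\lambda)$. The theorem says that no arrangement of eigenfunctions, however they overlap or cancel, produces more spectra than well separated pulses do. In discrete time a pulse cannot be shorter than one sample, which accounts for the finite trace.

**Corollary 4 (Range of validity of the finite-trace theorem).** All stable kernels in $\mathcal R_q(\omega)$ have finite trace if and only if $q=1$ or $\sup_m\omega_m<\infty$. ∎

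For $q>1$, then, arbitrarily slow growth of $\omega_m$ destroys the middle inclusion of (1). The eigenfunctions in our construction are uniformly bounded in $\mathcal L_1$. So the equivalence between stability and $\sum_i\lambda_i<\infty$, proved in [3] for bases bounded in $\ell_1$, fails in the same classes.

The Gaussian kernel is the basic unstable example of [3]. Part (ii) below says how large its stable subspaces can be.

**Corollary 5 (Stable subspaces of Sobolev and Gaussian spaces).**

(i) For $m\ge1$, the spectra of the stable RKHSs contained in $W^{m,q}$ are exactly the sequences with $\sum_i\lambda_i^{1+\theta_m}<\infty$.

(ii) The spectra of the stable RKHSs contained in the RKHS of $e^{-(s-t)^2}$ are exactly the sequences with
$$\sum_i\frac{\lambda_i}{\sqrt{\log(e+1/\lambda_i)}}<\infty .$$
∎

The exponent in (i) is not monotone in $q$. It rises from $1$ at $q=1$ to $1+\frac1{2m}$ at $q=2$, and then falls to $1+\frac1{2m+1}$ at $q=\infty$.

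## 5 Optimal instability tests on kernel values

The trace test is useful because it requires no eigenvalues. It has a replacement with the same advantage. By (8), $\lambda\mapsto\lambda\Omega(\lambda)$ is an increasing bijection of $(0,\infty)$. Let $\Psi$ be its inverse, with $\Psi(0)=0$. Again by (8),
$$\Psi(1)\le1,\qquad\Psi(cv)\le c^2\Psi(v)\quad(c\ge1). \tag{10}$$

**Theorem 6 (The diagonal test).**

(i) Every stable kernel in $\mathcal R_q(\omega)$ satisfies $\int_0^\infty\Psi(K(t,t))\,dt<\infty$.

(ii) Let $v:\mathbb R_+\to(0,\infty)$ be nonincreasing, with $\int_0^\infty\Psi(v(t))\,dt<\infty$. Then some absolutely integrable kernel in $\mathcal R_q(\omega)$ satisfies $K(t,t)\ge v(t)$ for all $t$. ∎

For $\mathcal H\subset W^{m,q}$ one has $\Psi(v)=v^{1/(1-\theta_m)}$ when $v\le1$. A bound $K(t,t)\ge c(1+t)^{-\delta}$ therefore forces instability exactly when $\delta\le1-\theta_m$. For instance, the discrete-time threshold $1$ becomes $1/2$ in $W^{1,2}$.

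Finally, stable kernels need not be absolutely integrable [5]. The next result determines how large this failure can be.

**Theorem 7 (Sharp integrability exponent).** Let $m\ge1$ and $p_*=4/(3-\theta_m)$. Every stable kernel with $\mathcal H\subset W^{m,q}$ satisfies $\iint|K|^p<\infty$ for all finite $p\ge p_*$. There is such a kernel with $\iint|K|^p=\infty$ for all $0<p<p_*$. ∎

The table lists some of the resulting exponents. None can be lowered.

| Stable $\mathcal H$ contained in | Eigenvalues in $\ell_p$ | Diagonal in $\mathcal L_p$ | Kernel in $\mathcal L_p(\mathbb R_+^2)$ |
|---|---|---|---|
| $W^{m,1}$ | $1$ | $1$ | $\frac43$ |
| $W^{m,2}$ | $\frac{2m+1}{2m}$ | $\frac{2m}{2m-1}$ | $\frac{8m}{6m-1}$ |
| $W^{m,\infty}$ | $\frac{2m+2}{2m+1}$ | $\frac{2m+1}{2m}$ | $\frac{4m+2}{3m+1}$ |

## 6 Conclusions

The finite trace of discrete-time stable kernels reflects the existence of a shortest time scale. In continuous time that scale is set by smoothness and, except in the two cases of Corollary 4, it shrinks to zero with the eigenvalue. Mercer expansions remain available for all bounded stable kernels. The possible eigenvalues are those in (9), and the trace test has to be replaced by Theorem 6.

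## 7 Appendix

The letter $C$ denotes constants that may depend on the kernel, the class or the given data, but not on $f$, $t$, $\lambda$ or any running index. We write $\psi\otimes\phi$ for the function $\psi(s)\phi(t)$. We fix a $C^\infty$ function $b$ supported in $[0,1]$, with $\|b\|_2=1$.

We use Maurey's factorization theorem [14] in the following form. Let $1\le q<2$ and $r=q/(2-q)$. Suppose that a linear map $T:\mathcal H\to\mathcal L_q$ satisfies
$$\Big\|\Big(\sum_i|Tf_i|^2\Big)^{1/2}\Big\|_q^2\le M\sum_i\|f_i\|_{\mathcal H}^2$$
for all finite families $\{f_i\}$. Then there is $w\ge0$ such that, with the convention $0/0=0$,
$$\|w\|_r\le M,\qquad\int\frac{(Tf)^2}{w}\le\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H. \tag{11}$$

Every bounded $T$ satisfies the hypothesis with $M=\frac\pi2\|T\|^2$. Indeed, for independent standard Gaussian variables $\xi_i$,
$$\mathbb E|\xi_1|^q\,\Big\|\Big(\sum_i|Tf_i|^2\Big)^{1/2}\Big\|_q^q=\mathbb E\Big\|T\sum_i\xi_if_i\Big\|_q^q\le\|T\|^q\Big(\sum_i\|f_i\|^2_{\mathcal H}\Big)^{q/2},$$
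and $(\mathbb E|\xi_1|^q)^{1/q}\ge\sqrt{2/\pi}$.

Apply this to the inclusion of a stable RKHS in $\mathcal L_1$, and add a small positive integrable function to $w$. For each $\varepsilon>0$ we obtain a function $d>0$ with
$$\|d\|_1\le\frac\pi2\|K\|_{\infty,1}+\varepsilon,\qquad\int\frac{f^2}{d}\le\|f\|_{\mathcal H}^2. \tag{12}$$

Now take $f=K(\cdot,t)$ in (12), multiply by $d(t)^\theta$ with $0\le\theta\le1$, and integrate in $t$. Average the result with the one obtained by exchanging $s$ and $t$. The arithmetic–geometric mean inequality gives
$$\iint\frac{K(s,t)^2}{(d(s)d(t))^{(1-\theta)/2}}\,ds\,dt\le\int K(t,t)\,d(t)^\theta\,dt. \tag{13}$$

### 7.1 Proof of Proposition 1

(i) The kernel (3) is positive semidefinite, being a Gaussian kernel after a change of variable and an amplitude modulation. Substitute $x=\varphi(s)$, $y=\varphi(t)$. Convolution with $e^{-x^2}$ has norm $\sqrt\pi$ on $\mathcal L_2(\mathbb R)$, so
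$$\iint K\le\sqrt\pi\int_0^\infty\frac{dt}{\varphi(t)\varphi'(t)}\le\sqrt\pi\int_0^\infty\frac{dt}{(t+e)\log^2(t+e)}<\infty .$$
Both $\int dt/\varphi(t)$ and $\sum_i1/\varphi(iT)$ diverge. Hence the trace is infinite, and the sampled kernel is unstable by the discrete-time inclusions (1).

(ii) For $i\ge1$ let $\psi_i(t)=2^ib(4^i(t-i))$. These functions are orthonormal and $\|\psi_i\|_1\le2^{-i}$. Let $M$ be the tridiagonal matrix with $M_{ii}=2$ and $M_{i,i\pm1}=1$. It represents multiplication by $2+2\cos x$ in the sine basis of $\mathcal L_2(0,\pi)$. So it is bounded and positive semidefinite, and it has no eigenvalue.

The locally finite sum $K=\sum_{ij}M_{ij}\psi_i\otimes\psi_j$ is smooth and absolutely integrable. Its operator is unitarily equivalent to $M\oplus0$. □

### 7.2 Proof of Theorem 2

Inequality (4) follows from (13) with $\theta=1$, on letting $\varepsilon\to0$ in (12). We have $\mathcal H\subset\mathcal L_1\cap\mathcal L_\infty\subset\mathcal L_2$, and the kernel operator is Hilbert–Schmidt. Thus (2) holds and $\sum_i\lambda_i^2<\infty$.

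Conversely, given a square summable sequence, set
$$\rho_i(t)=\lambda_i^{-1/2}\,b\big((t-t_i)/\lambda_i\big),\qquad t_i=i(1+\lambda_1).$$
The supports are disjoint, so $\sum_i\lambda_i\rho_i\otimes\rho_i$ is a bounded kernel with the given spectrum. It is stable because $\sum_i\lambda_i\|\rho_i\|_1^2\le\sum_i\lambda_i^2$.

For the constant we use Grothendieck's example. Let $\Phi$ map Lebesgue measure on $[0,1]$ to the uniform distribution on the unit sphere of $\mathbb R^n$, and let $\Phi=0$ elsewhere. For $K(s,t)=\Phi(s)^\top\Phi(t)$, the diagonal is at most $1$ and
$$\iint K^2=\frac1n,\qquad\|K\|_{\infty,1}=\sup_{|x|=1}\|x^\top\Phi\|_1^2\sim\frac2{\pi n}\quad(n\to\infty).$$
Mollifying $\Phi$ makes $K$ continuous, keeps the diagonal at most $1$, and changes both quantities arbitrarily little. □

### 7.3 Proof of Theorem 3: necessity

If $q=1$, then $\Omega\equiv\omega_1$. Let $w\in\mathcal L_1$ be given by (11) for $Tf=f'$. By (6) and the Cauchy–Schwarz inequality,
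$$K(t,t)\le2\int_t^{t+1}(d+w).$$
So the trace is finite, which is (9).

For $q>1$ we need a pointwise estimate that is uniform in the order of differentiation.

**Lemma 8.** Let $q>1$ and let $K\in\mathcal R_q(\omega)$ be stable. There are $C_0>0$, $\beta\in(0,1)$ and an integrable function $D\ge d$ such that
$$f(t)^2\le C_0\,\Omega(\lambda)\Big(1+\frac{D(t)}\lambda\Big)^{\beta}\big(\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2\big) \tag{14}$$
for all $f\in\mathcal H$, $t\ge0$ and $0<\lambda\le1$.

*Proof.* **1. Choice of the order.** Let $j=1+\lfloor\log(1/\lambda)\rfloor$, so that $\lambda^{-\theta_j}\le\sqrt e<2$. For $k>j$,
$$\omega_k\lambda^{-\theta_k}\ge\omega_j\ge\tfrac12\omega_j\lambda^{-\theta_j}.$$
Let $m$ minimize $\omega_m\lambda^{-\theta_m}$ over $1\le m\le j$, and put $h=\lambda^{\theta_m}/\omega_m$. Then $\omega_m<\infty$ and
$$1\le1/h\le2\Omega(\lambda),\qquad m\le1+\log(1/\lambda). \tag{15}$$

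**2. Local approximation.** Put $L=mh/8$. If $t\ge L/2$, let $I=[t-L/2,t+L/2]$ and $\chi=1$. Otherwise let $I=[0,L]$ and $\chi=m$.

Let $P$ be the Taylor polynomial of $f$ at $t$ of degree at most $m-1$, and let $a=L^{-1}\int_I|f^{(m)}|$. On $I$,
$$|f-P|\le\frac{L^ma}{(m-1)!}\le m\Big(\frac{eh}8\Big)^ma .$$
Since $m^3\le3^m$ and $(e/8)^2<1/6$, it follows that
$$\int_I(f-P)^2\le R:=\tfrac18\,2^{-m}h^{2m+1}a^2 .$$

The Legendre polynomials satisfy $|P_k|\le1$ on $[-1,1]$ and $P_k(0)^2\le1/(k+1)$. Expand $P$ in the orthonormal Legendre basis of $I$ and apply Cauchy–Schwarz. This bounds $P^2$ by $(m^2/L)\int_IP^2$ everywhere on $I$, and by $(2m/L)\int_IP^2$ at the midpoint. In both cases,
$$f(t)^2=P(t)^2\le\frac{16\chi}h\int_IP^2\le64\,\chi\,\Omega(\lambda)\big(\|f\|_2^2+R\big). \tag{16}$$

**3. The remainder.** Suppose $q\ge2$. Hölder's inequality and $L\ge h/8$ give $a^2\le8h^{-2/q}\|f^{(m)}\|_q^2$. Since $2m+1-2/q=2(m+\kappa)=1/\theta_m$, (5) yields
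$$R\le A^2(h\omega_m)^{1/\theta_m}\|f\|_{\mathcal H}^2=A^2\lambda\|f\|_{\mathcal H}^2 .$$

Suppose $1<q<2$, so that $r=q/(2-q)\in(1,\infty)$. For each $k$ with $\omega_k<\infty$, let $w_k$ be given by (11) for $Tf=\omega_k^{-k}f^{(k)}$. Then $\|w_k\|_r\le2A^2$. Let $w_k^*$ be the uncentred Hardy–Littlewood maximal function of $w_k$. The maximal operator is bounded on $\mathcal L_r$, so
$$W=\sum_k2^{-k}w_k^*\in\mathcal L_r .$$
By Cauchy–Schwarz,
$$a^2\le L^{-2}\omega_m^{2m}\|f\|_{\mathcal H}^2\int_Iw_m\le\frac8h\,\omega_m^{2m}\,w_m^*(t)\,\|f\|_{\mathcal H}^2 .$$
Here $(h\omega_m)^{2m}=\lambda^{2-2/q}=\lambda^{1-1/r}$, and therefore
$$R\le\big(W(t)^r/\lambda\big)^{1/r}\,\lambda\|f\|_{\mathcal H}^2 .$$

**4. The boundary.** If $\chi\ne1$, then $t<m/16$, and (15) gives $e^{-t}/\lambda\ge e^{-1/16}\lambda^{-15/16}$. Also $\chi\le1+\log(1/\lambda)$. Hence, for any fixed $\eta>0$, we always have
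$$\chi\le C_\eta\,(1+e^{-t}/\lambda)^\eta .$$

Insert these bounds in (16). For $q\ge2$, take $D=d+e^{-t}$ and $\beta=\eta=1/2$. For $q<2$, take $D=d+e^{-t}+W^r$ and $\beta=\eta+1/r$, with $\eta<1-1/r$. □

We now count eigenvalues. For $0<\lambda\le1$, let $n(\lambda)$ be the number of indices with $\lambda_i>\lambda$. For each of them, (12) gives
$$\int_{\{D\le\lambda/2\}}\rho_i^2\le\frac\lambda2\int\frac{\rho_i^2}d\le\frac\lambda{2\lambda_i}\le\frac12 .$$
So each of these eigenfunctions has at least half its energy on $\{D>\lambda/2\}$.

Every $f$ in their span satisfies $\lambda\|f\|_{\mathcal H}^2\le\|f\|_2^2$. Maximizing (14) over such $f$ with $\|f\|_2=1$, we get
$$\sum_{\lambda_i>\lambda}\rho_i(t)^2\le2C_0\,\Omega(\lambda)\,(1+D(t)/\lambda)^\beta .$$
Integration over $\{D>\lambda/2\}$ then gives
$$\frac{n(\lambda)}{\Omega(\lambda)}\le C\int_{\{D>\lambda/2\}}\Big(\frac{D(t)}\lambda\Big)^\beta dt .$$
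Since $\beta<1$, Tonelli's theorem yields
$$\int_0^1\frac{n(\lambda)}{\Omega(\lambda)}\,d\lambda\le C\int_0^\infty D(t)^\beta\int_0^{2D(t)}\lambda^{-\beta}\,d\lambda\,dt\le C\|D\|_1<\infty .$$
By (8), each eigenvalue $\lambda_i\le1$ contributes to the left side the amount
$$\int_0^{\lambda_i}\frac{d\lambda}{\Omega(\lambda)}\ge\frac23\,\frac{\lambda_i}{\Omega(\lambda_i)} .$$
Only finitely many eigenvalues exceed $1$, so (9) follows. □

### 7.4 Proof of Theorem 3: sufficiency

Call a sequence of smooth functions $\psi_i$ on $\mathbb R$ a *pulse system with bandwidths* $B_i\ge1$ if
$$\Big\|\sum_ic_i\psi_i^{(m)}\Big\|_{\mathcal L_p(\mathbb R)}\le C\,\Big\|\big(c_iB_i^{m+1/2-1/p}\big)_i\Big\|_{\ell_p}. \tag{17}$$
A single constant must work for all finitely supported $c$, all $p\in[1,\infty]$, and all $m$ such that $m=0$ or $\omega_m<\infty$.

**Lemma 9.** Let $\{\psi_i\}$ be a pulse system. Let $0<\lambda_i\le1$ satisfy
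$$B_i\le\Omega(\lambda_i),\qquad S:=\sum_i\lambda_i/B_i<\infty .$$
Then $K=\sum_i\lambda_i\psi_i\otimes\psi_i$ is a kernel in $\mathcal R_q(\omega)$, and $\sum_i\lambda_i\|\psi_i\|_1^2<\infty$. Moreover, each $f\in\mathcal H$ has an extension in $\mathcal L_2(\mathbb R)$ for which (5) holds on the whole line.

*Proof.* By (8), $\lambda_i/B_i\ge\lambda_i^{3/2}/\omega_1$, so $\lambda_i\to0$. Inequality (17) with $m=0$ and $p=\infty$ gives
$$\sum_{i>n}\lambda_i\psi_i(t)^2\le C\sup_{i>n}\lambda_iB_i\le C\omega_1\sup_{i>n}\sqrt{\lambda_i}\to0 .$$
Hence the series converges uniformly and $K$ is continuous. Taking $p=1$ instead gives $\sum_i\lambda_i\|\psi_i\|_1^2\le CS$.

The unit ball of $\mathcal H$ consists of the restrictions to $\mathbb R_+$ of the sums $\sum_ic_i\sqrt{\lambda_i}\psi_i$ with $\|c\|_{\ell_2}\le1$. These sums converge in $\mathcal L_2(\mathbb R)$ by (17). To obtain (5) from (17), it suffices to show that
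$$x_i=\sqrt{\lambda_i}\,B_i^{m+1/2-1/q}\quad\text{satisfies}\quad\|(c_ix_i)\|_{\ell_q}\le C\omega_m^{m+\kappa}\|c\|_{\ell_2}.$$
This proves (5) for finite sums, and the estimate passes to the limit.

If $q\ge2$, the bound $B_i\le\omega_m\lambda_i^{-\theta_m}$ says that $x_i\le\omega_m^{m+\kappa}$. We conclude by $\|c\|_{\ell_q}\le\|c\|_{\ell_2}$.

If $q<2$, put $r=q/(2-q)$. The same bound reads $B_i^{2m}\le\omega_m^{2m}\lambda_i^{1/r-1}$, so
$$x_i^2=\lambda_iB_i^{2m-1/r}\le\omega_m^{2m}(\lambda_i/B_i)^{1/r}.$$
Since $1/q=1/2+1/(2r)$, Hölder's inequality gives $\|(c_ix_i)\|_{\ell_q}\le\omega_m^mS^{1/(2r)}\|c\|_{\ell_2}$. □

Analytic classes contain no compactly supported pulses, so we use band-limited ones. Fix $g$ of unit norm in $\mathcal L_2(\mathbb R)$ whose Fourier transform $\hat g$ is smooth, even, nonnegative and supported in $[-\frac12,\frac12]$. Then $g$ is real, and positive on $[0,1]$. The derivatives of $\xi^m\hat g(\xi)$ up to order three are bounded uniformly in $m$. Therefore
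$$|g^{(m)}(x)|\le G(x):=C(1+|x|)^{-3}\qquad\text{for all }m\ge0. \tag{18}$$

**Lemma 10.** For any finite numbers $1\le B_1\le B_2\le\dots$ there is a pulse system $\{\rho_i\}$ with these bandwidths that is orthonormal in $\mathcal L_2(\mathbb R_+)$.

*Proof.* Define
$$\nu_i(f)=\sup_{m\ge0,\ 1\le p\le\infty}B_i^{-m-1/2+1/p}\,\|f^{(m)}\|_{\mathcal L_p(\mathbb R)} .$$
For $k<i$ we have $\nu_i\le(B_i/B_k)^{1/2}\nu_k$.

Suppose that $\rho_1,\dots,\rho_{i-1}$ have been built with $\nu_k(\rho_k)<\infty$. Then $\nu_i(\rho_k)<\infty$ as well. Let
$$\psi_i(t)=B_i^{1/2}g(B_i(t-t_i)),\qquad I_i=[t_i-2^i,t_i+2^i].$$
By (18), $\nu_i(\psi_i)\le C$, whatever the centre $t_i$. Obtain $\rho_i$ from $\psi_i$ by one Gram–Schmidt step in the inner product of $\mathcal L_2(\mathbb R_+)$.

As $t_i\to\infty$, the products $\langle\psi_i,\rho_k\rangle$ tend to $0$ for $k<i$, and $\|\psi_i\|_2\to1$. Hence $\nu_i(\rho_i-\psi_i)\to0$. Choose $t_i$ so large that $\nu_i(\rho_i-\psi_i)\le2^{-i}$ and $I_i$ lies to the right of the preceding intervals.

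By this choice and (18),
$$\big\|\rho_i^{(m)}-\psi_i^{(m)}1_{I_i}\big\|_{\mathcal L_p(\mathbb R)}\le C\,2^{-i}B_i^{m+1/2-1/p}.$$
The functions $\psi_i^{(m)}1_{I_i}$ have disjoint supports, so their linear combinations obey the bound (17). The errors contribute at most $C\sup_i|c_i|B_i^{m+1/2-1/p}$, which obeys it too. □

Now assume (9). By (8), this condition is unaffected by multiplying the sequence by a constant, so we may suppose $\lambda_1\le1$. Apply Lemma 10 with $B_i=\Omega(\lambda_i)$, and then Lemma 9. The resulting kernel is absolutely integrable and belongs to $\mathcal R_q(\omega)$. Its spectrum is $\{\lambda_i\}$ because the $\rho_i$ are orthonormal. □

### 7.5 Proof of Corollaries 4 and 5

If $q=1$, then $\Omega\equiv\omega_1$. If $\omega$ is bounded, letting $m\to\infty$ in (7) gives $\Omega\le\sup_m\omega_m$. In both cases (9) implies finite trace.

In all other cases, $\theta_m>0$ and $\omega_m\to\infty$. For $\lambda\le1$ and every $k$, monotonicity gives $\Omega(\lambda)\ge\min\{\omega_k,\lambda^{-\theta_k}\}$. So $\Omega(\lambda)\to\infty$ as $\lambda\to0$. Choose increasing integers $N_k$ with $\Omega(1/N_k)\ge2^k$, and list each value $1/N_k$ exactly $N_k$ times. This sequence satisfies (9) and is not summable, which proves Corollary 4.

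For the Sobolev class, $\Omega(\lambda)=\lambda^{-\theta_m}$ when $\lambda\le1$. This gives Corollary 5(i).

The Gaussian RKHS on $\mathbb R_+$ consists of the restrictions of the functions $F$ on $\mathbb R$ for which
$$\frac1{2\pi}\int|\hat F(\xi)|^2e^{\xi^2/4}\,d\xi=\sum_{m\ge0}\frac{\|F^{(m)}\|^2_{\mathcal L_2(\mathbb R)}}{4^m\,m!} \tag{19}$$
is finite. Up to a constant factor, the squared norm is the least value of (19) among all extensions [1,21]. So any RKHS contained in it has its kernel in $\mathcal R_2(\omega)$ with $\omega_m=2\sqrt m$.

Conversely, the RKHSs built in Section 7.4 with $q=2$ and $\omega_m=\sqrt m$ lie in the Gaussian RKHS. This follows from the last statement of Lemma 9, since $m^m/(4^mm!)\le(e/4)^m$.

For both choices of $\omega$, the function $\Omega$ is a constant multiple of $\inf_m\sqrt m\,\lambda^{-1/(2m)}$. On $(0,1]$ this is comparable to $\sqrt{\log(e+1/\lambda)}$, which proves Corollary 5(ii). □

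### 7.6 Proof of Theorem 6

(i) For $q=1$, $\Psi(v)=v/\omega_1$ and the trace is finite. Let $q>1$. By Theorem 3, the function
$$F(t)=\sum_i\frac{\lambda_i}{\Omega(\lambda_i)}\rho_i(t)^2$$
is integrable. Let $c=\max\{8C_0,\,2,\,\sup_tK(t,t)\}$. Fix $t$ with $K(t,t)>0$ and set $\lambda=\Psi(K(t,t)/c)$. Then $\lambda\le1$ and $K(t,t)=c\lambda\Omega(\lambda)$.

We claim that $\lambda\le D(t)+F(t)$. We may assume $D(t)\le\lambda$. Every $f$ in the closed span in $\mathcal H$ of the $\rho_i$ with $\lambda_i\le\lambda$ satisfies $\|f\|_2^2\le\lambda\|f\|_{\mathcal H}^2$. Maximizing (14) over the unit ball of this subspace gives
$$\sum_{\lambda_i\le\lambda}\lambda_i\rho_i(t)^2\le4C_0\lambda\Omega(\lambda)\le\tfrac12K(t,t).$$
Since $\Omega$ is nonincreasing,
$$F(t)\ge\frac1{\Omega(\lambda)}\sum_{\lambda_i>\lambda}\lambda_i\rho_i(t)^2\ge\frac{K(t,t)}{2\Omega(\lambda)}\ge\lambda .$$
This proves the claim. By (10), $\Psi(K(t,t))\le c^2(D(t)+F(t))$, which is integrable.

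(ii) After scaling, assume $v(0)\le1$. For $k=0,1,\dots$ put
$$\mu_k=\Psi(v(k))\le1,\qquad N_k=\lfloor\Omega(\mu_k)\rfloor\ge\tfrac12\Omega(\mu_k).$$
Monotonicity of $v$ gives $\sum_k\mu_k<\infty$. Define
$$\psi_{kl}(t)=N_k^{1/2}\,g\big(N_k(t-k)-l\big),\qquad0\le l<N_k .$$

Let $G_{kl}(t)=G(N_k(t-k)-l)$, and let $\delta_k$ be the distance from $t$ to $[k,k+1]$. For fixed $k$, the arguments $N_k(t-k)-l$ are spaced by $1$ and have modulus at least $\delta_k$. Hence $\sum_lG_{kl}(t)\le C(1+\delta_k)^{-2}$, and so
$$\sum_{k,l}G_{kl}(t)\le C,\qquad\int_{\mathbb R}G_{kl}\le C/N_k .$$
By (18), $|\psi_{kl}^{(m)}|\le N_k^{m+1/2}G_{kl}$. Hölder's inequality with weights $G_{kl}(t)$, followed by integration in $t$, now gives (17) with bandwidths $N_k$.

Since $\sum_{k,l}\mu_k/N_k=\sum_k\mu_k<\infty$, Lemma 9 applies to $K=\sum_{k,l}\mu_k\psi_{kl}\otimes\psi_{kl}$. For $t\in[k,k+1)$, one of the arguments $N_k(t-k)-l$ lies in $[0,1]$. With $\gamma=\min_{[0,1]}g^2>0$, we get
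$$K(t,t)\ge\gamma\mu_kN_k\ge\tfrac\gamma2\,v(k)\ge\tfrac\gamma2\,v(t).$$
The kernel $2K/\gamma$ has the required properties. □

### 7.7 Proof of Theorem 7

Write $\theta=\theta_m$. By Theorem 6 and boundedness, the diagonal belongs to $\mathcal L_{1/(1-\theta)}$. By Hölder's inequality, the right side of (13) is then a finite number $Q$. Since $p_*/(2-p_*)=2/(1-\theta)$, a second application of Hölder's inequality gives
$$\iint|K|^{p_*}\le Q^{p_*/2}\Big(\iint d(s)d(t)\,ds\,dt\Big)^{1-p_*/2}<\infty .$$
Larger exponents follow because $K$ is bounded.

For sharpness, define for $k\ge1$
$$n_k=2^k,\qquad\mu_k=(k^2n_k)^{-1/(1+\theta)},\qquad h_k=\mu_k^\theta\le1 .$$
For $1\le l\le n_k$, let $\psi_{kl}(t)=h_k^{-1/2}b((t-t_{kl})/h_k)$, where the $t_{kl}$ are distinct positive integers. The supports are disjoint and only derivatives up to order $m$ are involved. So these functions form a pulse system with bandwidths $1/h_k=\Omega(\mu_k)$. Moreover, $\sum_kn_k\mu_kh_k=\sum_kk^{-2}$. By Lemma 9, the kernel
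$$K_0=\sum_{k,l}\mu_k\,\psi_{kl}\otimes\psi_{kl}$$
is stable and its RKHS lies in $W^{m,q}$.

Let $H_k$ be the Sylvester–Hadamard matrix of order $n_k$. It is symmetric, has entries $\pm1$, and satisfies $H_k^2=n_kI$. Thus $\Pi_k=\frac12(I+H_k/\sqrt{n_k})$ is an orthogonal projection. Define the locally finite sum
$$K=\sum_k\mu_k\sum_{l,l'}(\Pi_k)_{ll'}\,\psi_{kl}\otimes\psi_{kl'} .$$
Both $K$ and $K_0-K$ are kernels, so the RKHS of $K$ is contained in that of $K_0$ [1]. It is therefore stable and contained in $W^{m,q}$.

The off-diagonal entries of the $k$-th block give, with constants $c_p,c_p'>0$,
$$\iint|K|^p\ge c_p\,n_k(n_k-1)\Big(\frac{\mu_k}{\sqrt{n_k}}\Big)^ph_k^{2-p}\ge c_p'\,k^{p-4}\,\mu_k^{\,p(3-\theta)/2-2}.$$
If $p<p_*$, the exponent of $\mu_k$ is negative. Since $\mu_k$ decays exponentially, the right side tends to infinity with $k$. □
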